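\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Simplifying the Regret Analysis of UCB-extreme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an extreme bandit problem, a learner is judged by the largest reward it collects. Huang et al.\ introduced the UCB-extreme strategy for this objective and gave a finite-time regret bound of order $T^{-1-1/a_1}\ln T$, where $a_1$ is the polynomial tail exponent of the best arm. Their proof uses a nested case analysis of the random number of pulls of that arm. In this work, we give a short, elementary proof that never estimates this number. We set aside a logarithmic number of exploration rounds and offer a fresh sample of the best arm in each remaining round. A sample that the strategy misses is charged only the amount by which it exceeds all \emph{later} samples. This charge is independent of the decision to miss it, so the analysis reduces to one convolution sum. We recover the full theorem, with the same hypotheses and the same range of horizons, and with smaller constants.
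\end{abstract}

\section{Introduction}

The \textbf{extreme bandit} problem \cite{cicirello,carpentier} models search tasks in which only the best outcome matters. Symbolic regression is an example: many expressions are evaluated, and one is kept. For the selection step of Monte Carlo Tree Search in this setting, Huang et al.\ \cite{huang} proposed \textbf{UCB-extreme}, which ranks the arms by their best observed reward plus an exploration bonus. Their main theorem \cite[Theorem~1]{huang} bounds its regret when the rewards have polynomial tails at a finite endpoint.

The obstacle in proving such a bound is that a maximum is not a sum. The cost of a wrong pull depends on the other rewards of the best arm, and those rewards also determine whether the wrong pull occurs. Our observation is that the cost can be bounded using present and future samples only, whereas the decision uses past samples only. The \textbf{contributions} of this work are:
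\begin{itemize}
\item A self-contained proof of \cite[Theorem~1]{huang} from an integration by parts, a union bound, a telescoping sum and a convexity inequality.
\item A sharper regret bound, obtained at no extra cost, without the prefactor $K^2$ or the prefactor involving the hyperparameters.
\item A treatment of the dependence between pull counts and rewards, which the original argument leaves unaddressed at two points.
\end{itemize}

\subsection{Related Work}

\textbf{Analysis of UCB-extreme.}
The only earlier proof of the theorem that we know is in \cite[Appendix~A]{huang}. It first estimates expected maxima through ratios of Gamma functions and Gautschi's inequality. It then splits the probability space by the total number of suboptimal pulls, by the most overplayed arm, and by the last round in which that arm is played, with early and late rounds handled separately. We keep its pull thresholds and its check that the first arm is the best fixed arm at horizon $T$. We need neither the Gamma function estimates nor these case distinctions.

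\textbf{Optimistic Allocation Strategies.}
Setting aside logarithmically many pulls of each suboptimal arm, and then taking a union bound over sample sizes, is the method of Auer, Cesa-Bianchi and Fischer \cite{auer}. David and Shimkin \cite{david} applied it to an index built from observed maxima under polynomial tail assumptions, and obtained sample complexity bounds. Our estimate of the probability of a miss is this standard argument.

\textbf{Decompositions of the Extreme Regret.}
Building on Carpentier and Valko \cite{carpentier}, Baudry, Russac and Kaufmann \cite{baudry} split the regret into an exploration cost and the cost of one bad event. They point out that this event is correlated with the rewards of the best arm. Our first term is their exploration cost, but we replace the bad event by a charge for each round. Balef, Vernade and Eggensperger \cite[Proposition~4.1]{balef} charge order $1/T$ for each suboptimal pull, which does not give the additional factor $T^{-1/a_1}$ needed here. Our telescoping is in the spirit of the performance difference lemma \cite{kakade}, and our reindexing of rewards is an instance of optional skipping \cite{doob}. The proof does not invoke any of these results.

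\section{Background}

\subsection{Extreme Bandits}

There are $K$ arms. Arm $k$ has rewards $X_{k,t}$ with distribution function $P_k$ on $[0,b_k]$, and all rewards are independent. In round $t$ the learner selects an arm $I_t$ and observes $X_{I_t,t}$. The performance gap and the regret are
\begin{align*}
G(T)&=\max_k b_k-\max_k\E\Bigl[\max_{t\le T}X_{k,t}\Bigr],\\
R(T)&=\max_k\E\Bigl[\max_{t\le T}X_{k,t}\Bigr]-\E\Bigl[\max_{t\le T}X_{I_t,t}\Bigr].
\end{align*}

\subsection{The UCB-extreme Strategy}

Let $T_{k,t}$ count the pulls of arm $k$ in the first $t$ rounds, and let $\hat Q_{k,t}$ be the largest reward from those pulls. Given $c,\gamma>0$, the strategy selects an arm of largest index:
\begin{equation}\label{eq:rule}
I_{t+1}\in\operatorname*{arg\,max}_k\Bigl\{\hat Q_{k,t}+2c\Bigl(\frac{\ln t}{T_{k,t}}\Bigr)^{\gamma}\Bigr\}.
\end{equation}
As in \cite{huang}, an arm that has not been pulled has index $+\infty$. Ties may be broken by any rule based on the past and on independent randomization.

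\section{Methodology}

This section states the theorem, outlines its proof, and explains how the proof handles dependence.

\subsection{Finite-time Guarantees}

\begin{theorem}[Upper Bounds for Polynomial Tails; {\cite[Theorem~1]{huang}}]\label{thm:main}
Let $P_k(x)=1-(1-x/b_k)^{a_k}$ on $[0,b_k]$, where $a_k\ge1$ and $0<b_k\le1$. Suppose that $\Delta_k=b_1-b_k>0$ for every $k\ge2$. Then
\begin{equation}\label{eq:gap}
G(T)\le\frac{b_1}{(T+1/a_1)^{1/a_1}}.
\end{equation}
Suppose also that
\begin{equation}\label{eq:param}
\frac1\gamma\ge a_1,\qquad p:=2^{a_1}c^{1/\gamma}\ge2+\frac1{a_1},
\end{equation}
and put $C=\sum_{k=2}^K(2c/\Delta_k)^{1/\gamma}$. Whenever $T\ge C\ln T+K$, the strategy \eqref{eq:rule} satisfies
\begin{equation}\label{eq:regret}
R(T)\le K^2b_1\,\frac{p-1}{p-2}\,\frac{C\ln T+2K}{(T-C\ln T-K)^{1+1/a_1}}.
\end{equation}
\end{theorem}

A zero denominator in \eqref{eq:regret} is read as an infinite bound. The complete proof consists of Lemma~\ref{lem:max} and Appendix~\ref{app:upper}. Under the same hypotheses, it gives
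\begin{equation}\label{eq:sharp}
R(T)\le b_1\,\frac{(C\ln T+K)/a_1+8}{(T-C\ln T-K+2)^{1+1/a_1}},
\end{equation}
which is stronger than \eqref{eq:regret} whenever $K\ge2$.

The restatement of the theorem in the appendix of \cite{huang} prints the exponent $1+a_1$, while the main text and the end of the proof there have $1+1/a_1$. Appendix~\ref{app:lower} confirms that the former is a misprint, since no exponent above $1+1/a_1$ is possible.

\subsection{Charging Missed Samples to the Future}

\textbf{Outline.}
We exempt about $C\ln T$ suboptimal pulls and number the remaining rounds $1,\dots,m$. In the $i$-th of them, the strategy misses the first arm with probability at most $i^{-1-1/a_1}$. The missed sample exceeds the best of the $m-i$ later samples by at most a constant times $(m+1-i)^{-1-1/a_1}$ in expectation. Thus early misses are cheap and late misses are rare. By independence the two estimates multiply, and the products sum to $O(m^{-1-1/a_1})$. This also explains the threshold $2+1/a_1$ in \eqref{eq:param}: it makes the first estimate decay as fast as the second.

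\textbf{Dependence Between Counts and Rewards.}
The argument in \cite{huang} inserts the random count $T_{1,T}$ into the formula for the expected maximum of a fixed number of samples. Such a substitution can overstate the reward. For example, draw one uniform variable on $[0,1]$, and draw a second only if the first exceeds $1/2$. The expected maximum is $25/48$, but substitution gives $\frac12(\frac12+\frac23)=28/48$. That argument also evaluates a fixed-sample tail probability at the random count $T_{1,t}$. In our proof, the telescoping sum replaces the first substitution and a union bound replaces the second.

\section{Discussion and Limitation}

We have reduced the regret analysis of UCB-extreme to the probability and the cost of a single missed sample. About the suboptimal arms, the proof uses only that their rewards lie in $[0,b_k]$, so \eqref{eq:sharp} holds whatever their distributions on these intervals. Two limitations of the original theorem remain. First, choosing the hyperparameters requires an upper bound on $a_1$. Second, each arm has a fixed reward distribution, whereas the distributions in a growing search tree change over time.

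\appendix

\section{Polynomial-like Arms}

Throughout, write $a=a_1$ and $\alpha=1/a\in(0,1]$. Let $M_n$ be the maximum of $n$ independent draws from $P_1$, with $M_0=0$. We begin with the value of one additional draw.

\begin{lemma}\label{lem:max}
Put $F(n)=b_1-\E[M_n]$ and $d_n=\E[M_n]-\E[M_{n-1}]$. For $n\ge1$,
\[
F(n)\le b_1(n+1)^{-\alpha}\qquad\text{and}\qquad d_n\le\alpha b_1n^{-1-\alpha}.
\]
\end{lemma}

\begin{proof}
Since $\PP\bigl(M_n<b_1(1-u)\bigr)=(1-u^a)^n$ for $u\in[0,1]$, integration by parts gives
\begin{equation}\label{eq:parts}
F(n)=b_1\int_0^1(1-u^a)^n\,du=na\,b_1\int_0^1u^a(1-u^a)^{n-1}\,du=na\bigl(F(n-1)-F(n)\bigr).
\end{equation}
By Bernoulli's inequality, $F(n-1)=(1+\alpha/n)F(n)\ge(1+1/n)^\alpha F(n)$. Hence $(n+1)^\alpha F(n)$ is nonincreasing, and so is at most $F(0)=b_1$. The second bound follows because \eqref{eq:parts} says that $d_n=\alpha F(n)/n$.
\end{proof}

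\subsection{Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound \eqref{eq:gap} follows from $G(T)\le F(T)$, Lemma~\ref{lem:max} and $\alpha\le1$.

For the regret we may assume $K\ge2$, since otherwise $R(T)=0$. Put
\[
Z=\max_{t\le T}X_{I_t,t},\qquad C_k=\Bigl(\frac{2c}{\Delta_k}\Bigr)^{1/\gamma},\qquad q=\Bigl(\frac{2c}{b_1}\Bigr)^{1/\gamma}\ge p\ge2+\alpha.
\]
As $T\ge2$, we have $q\ln T>1$. For each $k\ge2$, therefore,
\[
T\ge C_k\ln T=(b_1/\Delta_k)^{1/\gamma}\,q\ln T\ge(b_1/\Delta_k)^a.
\]
Lemma~\ref{lem:max} now gives $F(T)\le\Delta_k$, that is, $\E[M_T]\ge b_k$. Thus $R(T)=\E[M_T]-\E[Z]$.

\medskip\noindent\textbf{Offering the samples.}
Call a round \emph{exempt} if it selects an arm $k\ge2$ that has previously been pulled at most $C_k\ln T$ times. Call all other rounds \emph{regular}. There are at most $L=\lfloor C\ln T\rfloor+K-1$ exempt rounds, so at least $m=T-L\ge1$ of the first $T$ rounds are regular.

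We generate the rewards of arm $1$ as follows. Take independent draws $Y_1,Y_2,\dots$ from $P_1$, independent also of the other arms and of the tie-breaking randomness. If the $i$-th regular round selects arm $1$, its reward is $Y_i$. Otherwise $Y_i$ is discarded unseen; call this event a \emph{miss} and denote it by $A_i$. Everything up to and including the choice of arm in that round is determined without using $Y_i,Y_{i+1},\dots$. Hence every pull of arm $1$ returns a fresh draw from $P_1$, so the process has the required law, and
\begin{equation}\label{eq:indep}
A_i\text{ is independent of }(Y_i,Y_{i+1},\dots).
\end{equation}

\medskip\noindent\textbf{The probability of a miss.}
Let $i\le m$, and suppose that the $i$-th regular round is round $t+1$ and selects an arm $k\ge2$. Then $T_{k,t}>C_k\ln T$, so the index of arm $k$ is below $b_k+2cC_k^{-\gamma}=b_1$. The index of arm $1$ is therefore below $b_1$ too, and in particular $T_{1,t}\ge1$. Moreover, $T_{1,t}<i$ because every pull of arm $1$ is regular, and $t\ge i$ because the first pull of arm $k$ was exempt. So on $A_i$ there is an $n\in\{1,\dots,i-1\}$ such that the first $n$ rewards collected from arm $1$ are all below
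\[
b_1-2c\Bigl(\frac{\ln i}{n}\Bigr)^{\gamma}=b_1(1-u_n),\qquad\text{where }u_n=\Bigl(\frac{q\ln i}{n}\Bigr)^{\gamma}.
\]
Fix $n$. This is impossible if $u_n\ge1$. Otherwise, since each pull is a fresh draw and $a\le1/\gamma$, its probability is at most $(1-u_n^a)^n\le\exp(-nu_n^{1/\gamma})=i^{-q}$. A union bound over $n$ gives
\begin{equation}\label{eq:miss}
\PP(A_i)\le i^{1-q}\le i^{-1-\alpha}.
\end{equation}

\medskip\noindent\textbf{The cost of a miss.}
Let $S_i=\max\{Y_i,\dots,Y_m\}$ for $i\le m$, and $S_{m+1}=0$. We claim that
\begin{equation}\label{eq:charge}
S_1-Z\le\sum_{i=1}^m\mathbf 1_{A_i}\,(S_i-S_{i+1}).
\end{equation}
Let $j\le m$ be the first index for which $Y_j$ is collected and $S_j>S_{j+1}$, or let $j=m+1$ if there is none. Then $Z\ge S_j$, since $S_j=Y_j$ in the first case and $S_j=0$ in the second. Every nonzero term of $S_1-S_j=\sum_{i<j}(S_i-S_{i+1})$ comes from a miss. As all increments $S_i-S_{i+1}$ are nonnegative, \eqref{eq:charge} follows.

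\medskip\noindent\textbf{Summing the costs.}
We have $\E[S_1]=\E[M_m]$ and $\E[S_i-S_{i+1}]=d_{m+1-i}$. Take expectations in \eqref{eq:charge} using \eqref{eq:indep}, and then apply \eqref{eq:miss} and Lemma~\ref{lem:max}:
\begin{align*}
R(T)&\le\sum_{n=m+1}^{T}d_n+\sum_{i=1}^m\PP(A_i)\,d_{m+1-i}\\
&\le\frac{\alpha b_1L}{(m+1)^{1+\alpha}}+\sum_{i=1}^m\frac{\alpha b_1}{\bigl(i(m+1-i)\bigr)^{1+\alpha}}\\
&=\frac{\alpha b_1}{(m+1)^{1+\alpha}}\Biggl[L+\sum_{i=1}^m\Bigl(\frac1i+\frac1{m+1-i}\Bigr)^{1+\alpha}\Biggr].
\end{align*}
By convexity and $\alpha\le1$, we have $(x+y)^{1+\alpha}\le2(x^{1+\alpha}+y^{1+\alpha})$ for $x,y\ge0$. The last sum is thus at most $4\sum_{i\ge1}i^{-1-\alpha}\le4(1+1/\alpha)\le8/\alpha$, and
\[
R(T)\le b_1\,\frac{\alpha L+8}{(T-L+1)^{1+\alpha}}.
\]
Since $L\le C\ln T+K-1$, this proves \eqref{eq:sharp}. Finally, \eqref{eq:sharp} implies \eqref{eq:regret}, because $(p-1)/(p-2)>1$ and $C\ln T+K+8\le K^2(C\ln T+2K)$ for $K\ge2$.
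\end{proof}

\subsection{Lower Bounds}\label{app:lower}

This subsection is not needed for Theorem~\ref{thm:main}. It checks that the exponent in \eqref{eq:regret} cannot be raised.

\begin{lemma}
For $K\ge2$ arms as in Theorem~\ref{thm:main}, the strategy \eqref{eq:rule} satisfies
\[
\liminf_{T\to\infty}T^{1+\alpha}R(T)\ge\alpha b_1e^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $b_*=\max_{k\ge2}b_k$, and now let arm $1$ pay the successive terms of one sequence of independent draws, with running maxima $M_n$. For $T\ge K$ it is pulled at most $T-1$ times. The best collected reward is then at most $\max\{M_{T-1},b_*\}\le M_{T-1}+b_1\mathbf 1_{\{M_{T-1}<b_*\}}$, so
\[
R(T)\ge d_T-b_1P_1(b_*)^{T-1}.
\]
The subtracted term decays exponentially, since $P_1(b_*)<1$. By \eqref{eq:parts},
\[
d_T=\frac{\alpha b_1}{T}\prod_{n=1}^T\Bigl(1+\frac\alpha n\Bigr)^{-1}\ge\frac{\alpha b_1}{T}\,e^{-\alpha(1+\ln T)}=\alpha b_1e^{-\alpha}\,T^{-1-\alpha}.\qedhere
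\]
\end{proof}

\end{document}
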